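\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\len}{\textnormal{len}}
\newcommand{\dep}{\textnormal{depth}}
\newcommand{\hei}{\textnormal{height}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Processor Thresholds for Scheduling Erd\H{o}s--R\'enyi Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Scheduling heuristics are routinely compared on Erd\H{o}s--R\'enyi
  task graphs whose optimal makespan is unknown. We study this optimum
  for $n$ unitary tasks without communication, an edge probability
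  $p\to0$ with $np/\ln n\to\infty$, and $q\sim c/p$ identical
  processors. With high probability, it equals the length of the graph
  if $c>1/e$ and $p\ln n\to0$. If $c<1/e$, let $\rho>1$ be the ratio of
  the two roots of $\gamma e^{-\gamma}=c$. The optimum is then
  $\lceil n/q\rceil$ when $n\le p^{-2\rho+\eps}$, and it exceeds this
  value by $np^{2\rho+o(1)}$ when $n\ge p^{-2\rho-\eps}$. In the first
  two regimes, polynomial algorithms that know the generator's numbering
  of the tasks find an optimal schedule with high probability. For
  $p=n^{-\alpha}$ with $0<\alpha<1$, the third regime occurs if and only
  if $\alpha<1/2$. Finally, when $c<1/e$ and $p\ln n\to0$, any heuristic
  that sees only the available tasks exceeds $n/q$ by at least
  $np^{\rho+o(1)}$ in expectation.
\end{abstract}

\section{Introduction}

An experiment on random instances is informative only when these
instances contain some of the difficulty of the problem. For task graphs,
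there are two elementary lower bounds on the makespan: the work divided
by the number of processors, and the length of a longest path. When a
fast algorithm reaches one of them, the instance is solved and its
solution is certified. It is therefore important to know for which
parameters a generator produces anything else.

Canon, El Sayah and H\'eam~\cite{canon} examined four generation methods
with the aim of avoiding easy instances. The simplest is the
Erd\H{o}s--R\'enyi method, which inserts each edge $(u,v)$ with $u<v$
independently with probability $p$. They observed that small values of
$p$ give almost independent tasks and that large values give almost a
chain, and they selected an intermediate range empirically. They also
found that this method fails to separate MinMin, which ignores the
structure of the graph, from HEFT, which relies on it.

This work determines asymptotically where the elementary bounds are
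tight, for unitary costs, no communication and
$\ln n/n\ll p\ll1/\ln n$. The relevant parameter is the product $c$ of
$p$ and the number of processors. Above $c=1/e$, the length can be
reached exactly. Below it, a schedule with no idle processor before the
last step exists as long as $n$ is smaller than an explicit power of
$1/p$. Given the numbering used by the generator, both kinds of schedule
are found in polynomial time. For larger $n$, rare local structures
force idle times and we find the exponent of their total. The boundaries
between these three regimes are not covered. We also prove a larger lower
bound for heuristics that do not look at the graph, which gives
parameters for which they are provably suboptimal.

Section~\ref{sec:related} reviews related work and
Section~\ref{sec:background} sets the notation.
Section~\ref{sec:analysis} states the results on the optimal makespan
and describes the algorithms. Section~\ref{sec:heuristics} deals with
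heuristics. The probabilistic proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Generation Methods}

The Erd\H{o}s--R\'enyi method is used in the STG
set~\cite{tobita} and in GGen~\cite{cordeiro}. Its analysis
in~\cite{canon}, the closest to ours in purpose, bounds the expected size
of a level by $1/p$ and also bounds the size of the transitive reduction.
The complexity result of that paper concerns uniform DAGs, whose levels
have bounded expected size. We consider graphs whose parallelism tends to
infinity, with a number of processors of the same order.

\subsection{Long Paths in Random DAGs}

The model goes back to Barak and Erd\H{o}s~\cite{barak}. Its length,
which is the makespan on unlimited processors, is asymptotic to $enp$ in
our range~\cite{newman}. The same constant appears in a related queueing
model~\cite{tsitsiklis}. Finer results, and the link with branching
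random walks, are surveyed in~\cite{foss}. Bollob\'as and
Brightwell~\cite{bollobas} found the threshold for vertices comparable to
all others. Such vertices would split the scheduling problem, but they
are absent in our range.

These results give the mean parallelism $1/(ep)$, which suggests the
threshold $c=1/e$. At that point, however, Graham's bound~\cite{graham}
locates the optimum only within a factor of 2. We know of no earlier
determination of the optimal makespan with a number of processors of
order $1/p$. The ratio of two roots that governs our second threshold is
familiar as a tail exponent in multiplicative cascades~\cite{liu}. This
suggested its form, but the proofs do not use that theory.

\subsection{Exact Algorithms}

The problem is NP-hard when the number $q$ of processors is part of the
input~\cite{ullman}. It can be solved in time
$(1+n/q)^{O(\sqrt{nq})}$~\cite{nederlof}. Recent preprints give
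polynomial algorithms for $q=3$~\cite{openai} and for each fixed $q$,
with an exponent of order $q^2$~\cite{jansen}. None of these bounds is
polynomial here, since $q\to\infty$. Results on almost all instances of a
single-machine problem with precedence constraints are given
in~\cite{schulz}.

\section{Background}\label{sec:background}

\subsection{Directed Acyclic Graphs}

The random DAG $D=D(n,p)$ has tasks $1,\ldots,n$ and contains each edge
$(u,v)$ with $u<v$ independently with probability $p$. We view it as the
beginning of the infinite graph $D(\infty,p)$. Reversing the edges and
the numbering of $D(n,p)$ preserves its distribution.

The \emph{length} $\len(D)$ is the largest number of tasks on a path.
The \emph{depth} (resp.\ \emph{height}) of $v$ is the largest number of
tasks on a path ending (resp.\ starting) at $v$. We denote by
$\dist(u,v)$ the \emph{largest number of edges} on a path from $u$ to
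$v$, with $\dist(u,u)=0$ and $\dist(u,v)=-\infty$ if there is no path.
The subgraph induced by a set $A$ is $D[A]$.

\subsection{Scheduling}

We consider the problem $P|p_j=1,prec|C_{\max}$ on $q$ processors. A
schedule assigns each task to a step $1,2,\ldots$, later than all its
predecessors, with at most $q$ tasks per step. A step is \emph{full} if
it has $q$ tasks. A remaining task is \emph{available} when its
predecessors are completed. The optimal makespan $C^*=C^*(D,q)$ satisfies
\[
  C^*\ge\max\bigl(\lceil n/q\rceil,\len(D)\bigr).
\]
Our algorithms receive $p$, $q$ and $D$ with its numbering. Running times
count operations on real numbers, including uniform random draws.

\subsection{Asymptotic Setting}

We write $w=1/p$ and assume \emph{throughout the paper} that, as
$n\to\infty$,
\begin{equation}\label{eq:setting}
  p\to0,\qquad np/\ln n\to\infty,\qquad qp\to c\in(0,\infty).
\end{equation}
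An event holds \emph{with high probability} (w.h.p.) if its probability
tends to 1. Implicit constants may depend on all fixed parameters, and
inequalities are meant for large $n$.

For $c<1/e$, the equation $\gamma e^{-\gamma}=c$ has two roots
$\gamma_-<1<\gamma_+$. We set
\[
  \rho=\rho(c)=\gamma_+/\gamma_-.
\]
This function decreases from $\infty$ to 1 on $(0,1/e)$. Since
$\gamma_-=\ln\rho/(\rho-1)$, its inverse is
\[
  \varphi(r)=\frac{\ln r}{r-1}\,r^{-1/(r-1)}\qquad(r>1).
\]
We put $\varphi(r)=1/e$ for $r\le1$.

Besides Chernoff bounds, we use Harris's inequality~\cite{harris}. For
independent variables, increasing events are positively correlated, and
so are decreasing events. An increasing event and a decreasing event are
negatively correlated.

\section{Analysis of the Erd\H{o}s--R\'enyi Method}\label{sec:analysis}

\subsection{Three Regimes}

\begin{theorem}\label{thm:main}
  Assume~\eqref{eq:setting} and fix $\eps>0$.
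  \begin{enumerate}
  \item[(a)] If $c>1/e$ and $p\ln n\to0$, then $C^*=\len(D)$ w.h.p.
  \item[(b)] If $c<1/e$ and $n\le w^{2\rho-\eps}$, then
    $C^*=\lceil n/q\rceil$ w.h.p.
  \item[(c)] If $c<1/e$ and $n\ge w^{2\rho+\eps}$, then for every fixed
    $\eta>0$, w.h.p.
    \[
      nw^{-2\rho-\eta}\le C^*-n/q\le nw^{-2\rho+\eta}.
    \]
  \end{enumerate}
  A polynomial algorithm finds w.h.p.\ an optimal schedule in cases (a)
  and (b), and a schedule meeting the upper bound in case (c). It is
  deterministic in case (a) and randomized otherwise.
\end{theorem}

The theorem is the combination of Propositions~\ref{prop:many},
\ref{prop:few} and~\ref{prop:idle} below. The expected number of paths
with $\ell$ edges is at most $n(enp/\ell)^\ell$, so
$\len(D)\le(e+o(1))np$ w.h.p. The length is thus below $n/q$ when
$c<1/e$, and neither elementary bound is tight in case (c).
Substituting $w=n^\alpha$ gives the following picture.

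\begin{corollary}\label{cor:alpha}
  Let $p=n^{-\alpha}$ with $0<\alpha<1$, let $qp\to c>0$, and put
  $c^*=\varphi(1/(2\alpha))$. Then w.h.p.
  \[
    C^*=\begin{cases}
      \lceil n/q\rceil & \text{if } c<c^*,\\
      n/q+n^{1-2\alpha\rho(c)+o(1)} & \text{if } c^*<c<1/e,\\
      \len(D) & \text{if } c>1/e.
    \end{cases}
  \]
  The middle interval is nonempty if and only if $\alpha<1/2$.
\end{corollary}

Table~\ref{tab:thresholds} shows that this interval is narrow for
moderate $\alpha$. Even inside it, the relative error of the elementary
bounds vanishes. In fact, it vanishes for all numbers of processors at
once.

\begin{table}[ht]
  \centering
  \begin{tabular}{lccccc}
    \toprule
    $\alpha$ & $2/3$ & $1/2$ & $1/3$ & $1/4$ & $1/10$\\
    \midrule
    $c^*=\varphi(1/(2\alpha))$ & 0.368 & 0.368 & 0.360 & 0.347 & 0.269\\
    $\varphi(1/\alpha)$ & 0.360 & 0.347 & 0.317 & 0.291 & 0.198\\
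    \bottomrule
  \end{tabular}
  \caption{Values of $qp$ for $p=n^{-\alpha}$. The first row is the
    threshold of Corollary~\ref{cor:alpha}, to be compared with
    $1/e\approx0.368$. The second row is used in
    Section~\ref{sec:heuristics}.}\label{tab:thresholds}
\end{table}

\begin{corollary}\label{cor:all}
  If $p\ln n\to0$ and $np/\ln n\to\infty$, then w.h.p.
  $C^*(D,q')\le(1+o(1))\max(n/q',\len(D))$ uniformly over all $q'\ge1$.
\end{corollary}

\begin{proof}
  Fix $c_1<1/e<c_2$. For $q'\le c_1w$, Proposition~\ref{prop:few} gives
  the makespan $n/q'+o(n/w)=(1+o(1))n/q'$. For $q'\ge c_2w$,
  Proposition~\ref{prop:many} gives $\len(D)$. In between, using only
  $\lfloor c_1w\rfloor$ processors loses a factor of at most
  $c_2/c_1+o(1)$, and $c_2/c_1$ can be taken arbitrarily close to 1.
\end{proof}

\subsection{Many Processors}\label{sec:many}

Let $c>1/e$ and fix $c_0\in(1/e,c)$. The algorithm has two stages.
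\begin{enumerate}
\item Run list scheduling on $q_0=\lfloor c_0w\rfloor$ processors, giving
  priority to the available tasks with the smallest numbers. Let
  $\sigma_0(v)$ be the step of $v$.
\item Execute $v$ at step
  $\min\bigl(\sigma_0(v),\,\len(D)+1-\hei(v)\bigr)$.
\end{enumerate}

\begin{proposition}\label{prop:many}
  If $c>1/e$ and $p\ln n\to0$, then w.h.p.\ this is a valid schedule on
  $q$ processors, with makespan $\len(D)$.
\end{proposition}

Appendix~\ref{app:many} shows that the first stage executes every task
within a bounded number of steps of its depth. The second stage therefore
moves only nearly critical tasks, and these fit on the $q-q_0$ unused
processors.

\subsection{Few Processors}

Let $c<1/e$. We look for a topological order in which the two ends of
each edge are at least $q$ positions apart, and we cut it into steps. The
order is obtained by sorting real-valued dates, which are spread at a
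rate slightly above $q$ per unit of time.

Each task first receives a nominal date proportional to its number. A
forward pass delays the tasks so as to respect the edges, but it ignores
any requirement to be later than a cap of order $\ln w$. This pass can be
coupled with the graph so that the delays are independent exponential
variables. A backward pass advances the tasks in the same way. We keep
the dates of the tasks that move little in both passes and recompute the
others. A path with too many edges for its span is thereby started early
and finished late, which doubles the excess that can be absorbed. This is
the origin of the factor 2 in the exponent. The forward dates suit the
beginning of the schedule and the backward dates suit its end, so we
blend them in the middle. Appendix~\ref{app:few} gives the construction
and proves the following result.

\begin{proposition}\label{prop:few}
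  Let $c<1/e$ and $\eta>0$. A randomized polynomial algorithm finds
  w.h.p., simultaneously for all $q'\le q$, a schedule on $q'$ processors
  whose makespan is
  \begin{enumerate}
  \item[(i)] at most $n/q'+O(\ln w)+nw^{-2\rho+\eta}$;
  \item[(ii)] equal to $\lceil n/q'\rceil$ if $n\le w^{2\rho-\eta}$.
  \end{enumerate}
\end{proposition}

\subsection{Forced Idle Times}

The obstruction is a path with $\Theta(\ln w)$ edges packed into an
unusually short interval of tasks. Almost all earlier tasks must be
completed long before it starts, and almost all later tasks must wait
long after it ends. The tasks that are left cannot keep the processors
busy. Appendix~\ref{app:idle} counts these obstructions.

\begin{proposition}\label{prop:idle}
  Let $c<1/e$ and $\eps,\eta>0$. If $n\ge w^{2\rho+\eps}$, then
  $C^*\ge n/q+nw^{-2\rho-\eta}$ w.h.p.
\end{proposition}

\section{Evaluation on Scheduling Algorithms}\label{sec:heuristics}

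We call a heuristic \emph{blind} if its only information on the edges is
the set of available tasks at each step. It may use the task numbers, its
past observations and randomness. With unitary costs, MinMin is blind for
any tie-breaking rule that does not inspect the edges. Such a heuristic
cannot start a long path early, and it loses the factor 2 in the
exponent. The proof is in Appendix~\ref{app:idle}.

\begin{theorem}\label{thm:blind}
  Assume~\eqref{eq:setting}, $c<1/e$ and $p\ln n\to0$. For every
  $\eta>0$ and large $n$, every blind heuristic has expected makespan at
  least $n/q+nw^{-\rho-\eta}$.
\end{theorem}

Let $p=n^{-\alpha}$ with $0<\alpha<1$. The interval
$\varphi(1/\alpha)<c<c^*$ is never empty (see
Table~\ref{tab:thresholds}). In this interval, the makespan
$\lceil n/q\rceil$ is reached w.h.p.\ in polynomial time, whereas blind
heuristics exceed it by a power of $n$ in expectation. For instance, with
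$p=n^{-1/2}$ and $q\sim0.36\sqrt n$, their expected excess is at least
$n^{0.24}$ for large $n$. The Erd\H{o}s--R\'enyi method can thus reward
the use of the graph structure, provided that $q$ is chosen together
with $p$.

\section{Conclusion}

For unitary tasks and $\ln n/n\ll p\ll1/\ln n$, this work identifies
three regimes of the Erd\H{o}s--R\'enyi method. In two of them, an
elementary bound is tight and is reached in polynomial time. In the third
one, the optimum exceeds both bounds by $np^{2\rho+o(1)}$. An experiment
that aims at such instances should take $p=n^{-\alpha}$ with $\alpha<1/2$
and $c^*<qp<1/e$. By Corollary~\ref{cor:all}, it should report idle times
rather than makespan ratios. These conclusions are asymptotic, and we
make no claim about sizes such as $n=100$.

Several questions remain. We do not know whether the exact optimum can be
found in polynomial time in the third regime or at its boundaries, nor
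whether HEFT reaches the threshold $c^*$. We have not proved an upper
bound matching Theorem~\ref{thm:blind}. The range $np=O(\ln n)$ and
non-unitary costs are also left open.

\appendix

\section{Probabilistic Properties of Descendants}

We start with two estimates in $D(\infty,p)$. The first is a form of the
usual branching approximation~\cite{newman,foss}.

\begin{lemma}\label{lem:growth}
  Fix $b>0$, an integer $k\ge1$ and $0<M<b^k/k!$. There are
  $\delta,\nu\in(0,1)$ with the following property for small $p$. Let $S$
  be a set of $y\le\delta w$ tasks and $I$ a set of $\lfloor bw\rfloor$
  tasks with larger numbers. With probability at least
  $1-\nu^{-1}e^{-\nu y}$, at least $My$ tasks of $I$ end a path of $k$
  edges that starts in $S$ and then stays in $I$.
\end{lemma}

\begin{proof}
  Choose an integer $N$ and $\zeta\in(0,1)$ such that
  $\beta=(1-\zeta)b/N$ satisfies $\binom Nk\beta^k\ge M$. Split $I$ into
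  $N$ consecutive parts $I_1,\ldots,I_N$ of nearly equal sizes. Let
  $S_{i,0}=S$. For $1\le j\le k$, let $S_{i,j}$ be the set of tasks of
  $I_1\cup\cdots\cup I_i$ that end a path of the required kind with $j$
  edges. Put $y_{i,j}=y\binom ij\beta^j$, so that
  $py_{i,j}\le\delta e^b$.

  Reveal the edges entering $I_1,\ldots,I_{i-1}$ and suppose that
  $|S_{i-1,j}|\ge y_{i-1,j}$ for all $j$, which holds for $i=1$. If
  $\delta$ is small, each task of $I_i$ independently has a predecessor
  in $S_{i-1,j-1}$ with probability at least
  $(1-\zeta/2)py_{i-1,j-1}$. The value $y_{i-1,j-1}$ is zero or
  $\Omega(y)$. By Chernoff's bound, at least $\beta y_{i-1,j-1}$ tasks
  have such a predecessor, except with probability $e^{-\Omega(y)}$.
  Pascal's rule then gives $|S_{i,j}|\ge y_{i,j}$. A union bound over the
  $Nk$ pairs $(i,j)$ concludes.
\end{proof}

The event involves only edges entering $I$. We can thus apply the lemma
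in successive \emph{rounds} on consecutive intervals, starting each round
from tasks found in the previous one. The next lemma can follow the last
round for the same reason.

\begin{lemma}\label{lem:saturation}
  For each $\delta>0$ there is a constant $C$ such that the following
  holds. If $S\subseteq\{1,\ldots,x\}$ has at least $\delta w$ tasks,
  then with probability at least $1-e^{-w}$, all but $Cw$ of the tasks
  $v>x$ are descendants of a task of $S$. This holds conditionally on
  the edges inside $\{1,\ldots,x\}$.
\end{lemma}

\begin{proof}
  Scan the tasks $v>x$ in order and add $v$ to $S$ if it has a
  predecessor in the current set. When this set has size $i$, a task is
  missed with probability $z_i=(1-p)^i\le e^{-\delta}$. The numbers $G_i$
  of misses at each size are independent, and
  \[
    \Expect(e^{\delta G_i/2})=\frac{1-z_i}{1-e^{\delta/2}z_i}=1+O(z_i).
  \]
  Since $\sum_iz_i\le w$, we get
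  $\Expect(\exp(\frac\delta2\sum_iG_i))\le e^{O(w)}$. Markov's inequality
  concludes.
\end{proof}

\section{Probabilistic Properties of List Scheduling}\label{app:many}

In this appendix, $c>c_0>1/e$ and $p\ln n\to0$.

\begin{lemma}\label{lem:list}
  There is a constant $K$ such that w.h.p.\ $\sigma_0(v)\le\dep(v)+K$ for
  every $v\le n$.
\end{lemma}

\begin{proof}
  Run the first stage on $D(\infty,p)$. This does not change the steps of
  tasks $1,\ldots,n$. At each step, we examine the remaining tasks in
  order, testing only whether each one is available, and we stop once
  $q_0$ available tasks are found. Let $F_t$ be the event that step $t$
  executes $q_0$ tasks.

  \emph{A monotone chain.} Before a step, consider the remaining task
  that has exactly $i\ge0$ remaining tasks before it. Put $a(i)=\infty$
  if it has never been examined. Otherwise, let $a(i)\ge1$ be the number
  of tasks with smaller numbers that were executed during or after the
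  last step at which it was examined. In the latter case, all we know
  about its entering edges is that one of them comes from a given set of
  $a(i)+i$ tasks, since this implies the outcomes of its earlier tests.
  Each test concerns the edges entering a single task. Given the history,
  the remaining tasks are therefore available independently, with
  probabilities
  \[
    \pi(a(i),i)=1-\frac{1-(1-p)^i}{1-(1-p)^{a(i)+i}}.
  \]
  This expression is nondecreasing in $a(i)$.

  Represent availability at step $t$ by the indicators $\xi_i$ of
  $U_{t,i}\le\pi(a(i),i)$, for independent uniform variables $U_{t,i}$.
  Let $m(i)$ be the number of ones before the $(i+1)$th zero of $\xi$.
  The next state is
  \[
    a'(i)=\begin{cases}
      m(i)&\text{if }m(i)<q_0,\\
      q_0+a(i+q_0)&\text{otherwise.}
    \end{cases}
  \]
  In the first case the task has just been examined, and in the second
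  case the scan stopped before it. This update is nondecreasing in both
  $a$ and $\xi$, and $F_t$ is the event $\sum_i\xi_i\ge q_0$. The chain
  starts from its largest state $a\equiv\infty$, so $\Prob(F_t)$ is
  nonincreasing in $t$. Moreover, each $F_t$ is decreasing in the uniform
  variables. For all $t\ge K$, Harris's inequality gives
  \begin{equation}\label{eq:harris}
    \Prob(F_t)^K\le\Prob(F_1\cap\cdots\cap F_K)
    \le\Prob\bigl(|\{v:\dep(v)\le K\}|\ge Kq_0\bigr).
  \end{equation}

  \emph{Choice of $K$.} Take $b=(1/e+c_0)k/2$, with $k$ so large that
  $b^k/k!>1$. Starting from the first $\lfloor\delta w\rfloor$ tasks,
  apply $j$ rounds of Lemma~\ref{lem:growth} with $M=1$, then
  Lemma~\ref{lem:saturation}. Except with probability $e^{-\Omega(w)}$,
  at most $(\delta+jb+C)w$ tasks have depth at most $jk$. As $b<c_0k$,
  this is less than $jkq_0$ for a large constant $j$.

  With $K=jk$, Equation~\eqref{eq:harris} gives
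  $\Prob(F_t)\le e^{-\Omega(w)}$ uniformly for $t\ge K$. Since
  $\ln n=o(w)$, w.h.p.\ each step in $(K,n+K]$ executes all available
  tasks. The claim follows by induction on the depth.
\end{proof}

For $0\le i,j\le n$, let $Y_{i,j}$ be the set of tasks of $D(n,p)$ with
depth greater than $i$ and height greater than $j$.

\begin{lemma}\label{lem:critical}
  Fix an integer $K\ge1$ and $\zeta>0$. W.h.p., each set $Y_{i,j}$ with
  $\len(D[Y_{i,j}])\le K$ has fewer than $\zeta w$ tasks.
\end{lemma}

\begin{proof}
  Fix $i,j$ and a set $A$ with $|A|\ge\zeta w$. Suppose that $Y_{i,j}=A$
  and add an edge $(u,v)$ inside $A$. Only $v$ and its descendants can
  gain depth, and their depths already exceed $i$. Only $u$ and its
  ancestors can gain height, and their heights already exceed $j$. Given
  the other edges, the event $Y_{i,j}=A$ is thus increasing in the edges
  inside $A$. By Harris's inequality,
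  \[
    \Prob(Y_{i,j}=A,\ \len(D[A])\le K)
    \le\Prob(Y_{i,j}=A)\,\Prob(\len(D[A])\le K).
  \]
  The last factor is $e^{-\Omega(w)}$ by Lemma~\ref{lem:growth} with
  $k=K$ and $b=\zeta/2$. Summing over $A$, $i$ and $j$ gives
  $(n+1)^2e^{-\Omega(w)}\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
  Both terms of the minimum in the second stage increase strictly along
  edges, so the minimum does too. Its values lie in
  $\{1,\ldots,\len(D)\}$. It remains to count the tasks of a step $t$. At
  most $q_0$ of them have $\sigma_0(v)=t$. By Lemma~\ref{lem:list}, the
  others satisfy
  \[
    \len(D)+1-\hei(v)=t<\dep(v)+K.
  \]
  They belong to $Y_{i,j}$ with $i=\max(0,t-K)$ and $j=\len(D)-t$. A path
  in this set can be extended by $i$ tasks before it and $j$ tasks after
  it, so $\len(D[Y_{i,j}])\le K$. By Lemma~\ref{lem:critical} with
  $\zeta=(c-c_0)/2$, the step has at most $q_0+\zeta w\le q$ tasks.
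\end{proof}

\section{Probabilistic Properties of Forward and Backward Dates}
\label{app:few}

Let $c<1/e$ and $\eta>0$. Choose $\gamma\in(\gamma_-,1)$,
$\gamma'\in(1,\gamma_+)$ and $\theta\in(0,1)$ such that
\[
  \rho':=\theta\gamma'/\gamma>\max(1,\rho-\eta/4).
\]
Choose then $c'\in(c,1/e)$ and $h\in(0,1/3)$ such that
\[
  \kappa:=c'e^\gamma/\gamma<1,\qquad
  \kappa':=c'e^{\gamma'}/\gamma'<1,\qquad (1-3h)(1-2h)c'>c.
\]
We set
\[
  Q=c'w,\quad T=\frac nQ,\quad s(v)=\frac{v-1/2}{Q},\quad
  \Lambda=\frac{\theta\ln w}{\gamma},\quad H=(\ln w)^{1/3}.
\]
The number $s(v)$ is the nominal date of $v$. Note that
$T/\ln n\to\infty$.

\subsection{From Dates to Steps}

A \emph{cell} is an interval $[ih,(i+1)h)$ with $i$ an integer. Given
real dates $\sigma(v)$, a cell is \emph{poor} if it contains the dates of
fewer than $(1-2h)hQ$ tasks.

\begin{lemma}\label{lem:cut}
  Suppose that $\sigma(v)\ge\sigma(u)+1-h$ for every edge $(u,v)$, and
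  that $Z$ poor cells are contained in $[\min\sigma,\max\sigma]$. For
  each $q'\le q$, one can compute in polynomial time a schedule on $q'$
  processors with makespan at most $\lceil n/q'\rceil+Z$.
\end{lemma}

\begin{proof}
  Sort the tasks by date and fill the steps in this order. Open a new
  step when the current one is full or contains a predecessor $u$ of the
  next task $v$. Suppose that a step is closed without being full. All
  tasks with dates in $(\sigma(u),\sigma(v))$ belong to this step, so
  there are fewer than $q$ of them. This interval contains at least
  $(1-3h)/h$ cells and $(1-3h)(1-2h)Q\ge q$, so one of these cells is
  poor. Different steps give disjoint intervals. Hence at most $Z$ steps
  other than the last are not full.
\end{proof}

\subsection{Construction of the Dates}

Let $r(v)=\max(0,s(v)-1/\gamma)$. We define the \emph{forward dates}
$t^+(v)$ by increasing $v$. Let $M_v$ be the maximum of $t^+(u)+1$ over
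the predecessors $u$ of $v$, or $-\infty$ if there is none. Given the
past, that is, the edges and random draws of tasks $1,\ldots,v-1$, its
distribution is explicit:
\[
  \Prob(M_v<x\mid\text{past})=(1-p)^{N_v(x)},\qquad
  N_v(x)=|\{u<v:t^+(u)+1\ge x\}|.
\]
If $M_v$ takes the value $x$, draw $U_v$ uniformly between
$\Prob(M_v<x\mid\text{past})$ and $\Prob(M_v\le x\mid\text{past})$. Set
\[
  E_v^+=-\ln(1-U_v)/\gamma,\qquad t^+(v)=r(v)+E_v^+.
\]
This is the classical randomized probability integral transform, so $U_v$
is uniform on $(0,1)$ given the past. The $E_v^+$ are therefore
independent exponential variables of rate $\gamma$.

We apply the same construction, with independent draws, to the reversed
graph and subtract the results from $T$. This gives the \emph{backward
dates}
\[
  t^-(v)=\min(T,s(v)+1/\gamma)-E_v^-,
\]
where the $E_v^-$ are also independent exponential variables of rate
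$\gamma$. The two families are not independent of each other.

For every task, $t^+(v)\ge s(v)-H$ and $t^-(v)\le s(v)+H$. A task is
\emph{regular} if $E_v^+\le H$ and $E_v^-\le H$. Both its dates are then
within $H$ of $s(v)$. A task $v$ is \emph{tame} if
\begin{align}
  t^+(v)&\ge\min(t^+(u)+1,\ s(v)+\Lambda)
    &&\text{for each predecessor $u$ of $v$},\label{eq:forward}\\
  t^-(v)&\le\max(t^-(u)-1,\ s(v)-\Lambda)
    &&\text{for each successor $u$ of $v$}.\label{eq:backward}
\end{align}

\begin{lemma}\label{lem:tame}
  Each task is tame with probability $1-\exp(-\Omega(w^{1-\theta}))$.
\end{lemma}

\begin{proof}
  By symmetry, we consider only~\eqref{eq:forward}. We have
  \[
    \sum_{u<v}e^{\gamma r(u)}
    \le Q\int_0^{s(v)}e^{\gamma\max(0,x-1/\gamma)}\,dx
    \le\frac Q\gamma e^{\gamma r(v)}.
  \]
  Thus $N_v(x)$ is a sum of independent indicators with mean at most
  \[
    \sum_{u<v}e^{-\gamma(x-1-r(u))}\le\kappa we^{-\gamma(x-r(v))}.
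  \]
  Fix $\zeta>0$ with $\kappa e^{\gamma\zeta}<1$ and consider the
  $O(\ln w)$ points $x=r(v)+i\zeta$ of $[r(v),s(v)+\Lambda]$. At these
  points, $we^{-\gamma(x+\zeta-r(v))}=\Omega(w^{1-\theta})$. By
  Chernoff's bound, $N_v(x)$ stays below this value at all of them with
  the stated probability. Since $N_v$ is nonincreasing, we then have
  $pN_v(x)\le e^{-\gamma(x-r(v))}$ on the whole interval.

  Now let $x=\min(M_v,s(v)+\Lambda)$. If $x\le r(v)$, then $t^+(v)\ge x$.
  Otherwise,
  \[
    1-U_v\le1-(1-p)^{N_v(x)}\le pN_v(x)\le e^{-\gamma(x-r(v))},
  \]
  which also gives $t^+(v)\ge x$.
\end{proof}

\begin{lemma}\label{lem:cell}
  Let $I\subseteq[0,T-1/\gamma]$ be an interval of length $h$. With
  probability $1-e^{-\Omega(w)}$, at least $(1-h)hQ$ regular tasks have
  their forward date in $I$. The symmetric statement holds for backward
  dates.
\end{lemma}

\begin{proof}
  Let $E$ be exponential of rate $\gamma$. For
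  $0\le y\le T-1/\gamma$, the density at $y$ of
  $\max(0,x-1/\gamma)+E$, integrated over $x\in[0,T]$, equals
  \[
    e^{-\gamma y}+\int_0^y\gamma e^{-\gamma(y-z)}\,dz=1.
  \]
  The nominal dates are spaced by $1/Q$. Comparing the sum with this
  integral gives $\sum_v\Prob(t^+(v)\in I)=hQ+O(1)$. By lack of memory,
  the contribution of the events $E_v^+>H$ to this sum is
  $e^{-\gamma H}\sum_v\Prob(t^+(v)\in I-H)=o(Q)$. By Chernoff's bound, at
  least $(1-h/2)hQ$ tasks satisfy $t^+(v)\in I$ and $E_v^+\le H$, except
  with probability $e^{-\Omega(w)}$.

  These tasks are among the $O(HQ)$ tasks whose nominal date is within
  $H$ of $I$. In this fixed set, the number of tasks with $E_v^->H$ is
  binomial with mean $O(HQe^{-\gamma H})=o(Q)$. It exceeds $h^2Q/2$ with
  probability $e^{-\Omega(w)}$.
\end{proof}

\subsection{Paths with a Large Gain}

The \emph{gain} of a path with $\ell$ edges from $u$ to $v$ is
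$\ell-(s(v)-s(u))$. Gains add up under concatenation. Since
$p\sum_{i\ge1}e^{\gamma'(1-i/Q)}\le\kappa'$, Markov's inequality gives,
for every real $x$,
\begin{equation}\label{eq:gain}
  \Prob(u\text{ starts a path with $\ell$ edges and gain at least }x)
  \le(\kappa')^\ell e^{-\gamma'x}.
\end{equation}
A path is \emph{steep} if its gain exceeds $2(\Lambda-H)$.
By~\eqref{eq:gain}, a given task starts a steep path with probability at
most $w^{-2\rho'+o(1)}$. Moreover, w.h.p.
\begin{equation}\label{eq:depth}
  \dep(v)-1\le s(v)+\Lambda\qquad\text{for every }v.
\end{equation}
Otherwise some task $u$ starts a path of gain at least $s(u)+\Lambda$,
which has probability
$O(\sum_ue^{-\gamma'(s(u)+\Lambda)})=O(w^{1-\rho'})$.

The next lemma shows that the cap $\Lambda$ suffices for gains of up to
nearly $2\Lambda$.

\begin{lemma}\label{lem:transfer}
  Let $v_0,\ldots,v_\ell$ be a path of tame tasks with no steep subpath.
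  If $v_0$ is regular, then $t^+(v_\ell)\ge t^+(v_0)+\ell$. If $v_\ell$
  is regular, then $t^-(v_\ell)\ge t^-(v_0)+\ell$.
\end{lemma}

\begin{proof}
  The two statements are symmetric and we prove the first. Let $g_i$ be
  the gain of $v_0,\ldots,v_i$. Iterating~\eqref{eq:backward} along this
  subpath, we obtain either
  \[
    t^-(v_0)\le t^-(v_i)-i\le s(v_i)+H-i,
    \quad\text{or}\quad
    t^-(v_0)\le s(v_j)-\Lambda-j\ \text{ for some }j<i.
  \]
  Recall that $t^-(v_0)\ge s(v_0)-H$. The first case gives $g_i\le2H$.
  The second gives $g_j\le H-\Lambda$, and $g_i\le g_j+2(\Lambda-H)$
  because $v_j,\ldots,v_i$ is not steep. In both cases
  $g_i\le\Lambda-H$, whence
  \[
    t^+(v_0)+i\le s(v_0)+H+i=s(v_i)+H+g_i\le s(v_i)+\Lambda.
  \]
  By induction, \eqref{eq:forward} now gives $t^+(v_i)\ge t^+(v_0)+i$ for
  all $i$.
\end{proof}

\subsection{Construction of the Schedules}

In both parts, we keep the dates of a subset of the tasks and extend them
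to the others by a maximum over paths. This is the analogue for partial
orders of McShane's extension of a Lipschitz function~\cite{mcshane}. All
quantities involved are computed in polynomial time.

\begin{proof}[Proof of Proposition~\ref{prop:few}(i)]
  Call a regular task $u$ \emph{safe} if $t^+(v)\ge t^+(u)+\dist(u,v)$
  for every $v$. Define
  \[
    \sigma(v)=\max\Bigl(\dep(v)-1-\Lambda-H,\
      \max_{u\text{ safe}}\bigl(t^+(u)+\dist(u,v)\bigr)\Bigr).
  \]
  This function increases by at least 1 along each edge.
  Under~\eqref{eq:depth}, it satisfies $-\Lambda-H\le\sigma(v)\le t^+(v)$
  for all $v$, and $\sigma(v)=t^+(v)$ for safe $v$. Moreover,
  $\sum_v\Prob(t^+(v)>T+x)=O(Qe^{-\gamma x})$. W.h.p., only $O(\ln w)$
  cells in the range of $\sigma$ are thus not contained in
  $[0,T-1/\gamma]$.

  Let $u$ be regular but not safe. There is a path with $\ell$ edges from
  $u$ to a task $v$ with $t^+(v)<t^+(u)+\ell$, so its gain exceeds $-2H$.
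  By~\eqref{eq:gain}, the probability that $u$ starts a path with such a
  gain and $\ell>\ln^2w$ is $\exp(-\Omega(\ln^2w))$. If $\ell\le\ln^2w$,
  then $s(v)-s(u)\le2\ln^2w$. By Lemma~\ref{lem:transfer}, one of the
  $O(w\ln^2w)$ tasks in this range is not tame or starts a steep path.
  The expected number of regular tasks that are not safe is therefore at
  most $nw^{1-2\rho'+o(1)}$.

  Under~\eqref{eq:depth}, a cell of $[0,T-1/\gamma]$ is poor only if it
  fails the conclusion of Lemma~\ref{lem:cell} or contains the forward
  dates of at least $h^2Q$ regular tasks that are not safe. The expected
  number of cells of these two kinds is at most
  \[
    (T/h)e^{-\Omega(w)}+nw^{1-2\rho'+o(1)}/(h^2Q)\le nw^{-2\rho'+o(1)}.
  \]
  As $2\rho'>2\rho-\eta/2$, Markov's inequality and Lemma~\ref{lem:cut}
  conclude.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}(ii)]
  Since $n\le w^{2\rho-\eta}$, w.h.p.\ all tasks are tame and no path is
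  steep. Let $\lambda(v)$ equal 1 for $s(v)\le T/2$, equal 0 for
  $s(v)\ge T/2+H^3$, and be affine in between. Put
  \[
    t(v)=\lambda(v)t^+(v)+(1-\lambda(v))t^-(v).
  \]

  \emph{Paths between regular tasks.} Let $u$ and $v$ be regular, with a
  path of $\ell\ge1$ edges from $u$ to $v$. By Lemma~\ref{lem:transfer},
  \begin{align*}
    t(v)-t(u)
    &=\lambda(u)\bigl(t^+(v)-t^+(u)\bigr)
      +(1-\lambda(u))\bigl(t^-(v)-t^-(u)\bigr)\\
    &\qquad+(\lambda(v)-\lambda(u))\bigl(t^+(v)-t^-(v)\bigr)\\
    &\ge\ell-2(s(v)-s(u))/H^2.
  \end{align*}
  As $s(v)-s(u)\le t(v)-t(u)+2H$, it follows that
  \begin{equation}\label{eq:blend}
    t(v)-t(u)\ge\frac{\ell-4/H}{1+2/H^2}\ge(1-h)\ell.
  \end{equation}

  \emph{The two ends.} By induction on the depth, \eqref{eq:forward}
  and~\eqref{eq:depth} give $t^+(v)\ge\dep(v)-1$ for all $v$. If
  $s(v)\ge T/3$ and $\ell=\lfloor s(v)-H\rfloor$, the expected number of
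  paths with $\ell$ edges ending at $v$ is at most
  \[
    (ec's(v)/\ell)^\ell=e^{-\Omega(T)}=o(1/n).
  \]
  W.h.p., all such tasks thus satisfy $\dep(v)-1\le s(v)-H$. The other
  tasks have $t(v)=t^+(v)$. Together with~\eqref{eq:depth} and the
  symmetric facts for heights, this shows that w.h.p.\ $\len(D)-1\le T$
  and
  \begin{equation}\label{eq:ends}
    \dep(v)-1\le t(v)\le T-(\hei(v)-1)\qquad\text{for every regular }v.
  \end{equation}
  Define
  \[
    \sigma(v)=\max\Bigl((1-h)(\dep(v)-1),\
      \max_{u\text{ regular}}\bigl(t(u)+(1-h)\dist(u,v)\bigr)\Bigr).
  \]
  This function increases by at least $1-h$ along each edge.
  By~\eqref{eq:blend} and~\eqref{eq:ends}, it takes its values in $[0,T]$
  and agrees with $t$ on regular tasks. By Lemma~\ref{lem:cut}, it now
  suffices to show that w.h.p.\ each cell $I\subseteq[0,T]$ contains
  $t(v)$ for at least $(1-h)hQ$ regular tasks $v$.

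  \emph{The cells.} For the cells to the left of $T/2-H$ or to the right
  of $T/2+H^3+H$, this follows from Lemma~\ref{lem:cell} and a union
  bound. Let $I$ be one of the $O(H^3)$ other cells. Consider the $O(HQ)$
  tasks whose nominal date is within $H$ of $I$, and let $\lambda_0$ be
  the value of $\lambda$ at one of them. Over these tasks, $\lambda$
  varies by $O(H^{-2})$. For the regular ones, $t(v)$ is thus within
  $O(1/H)$ of
  \[
    \tilde t(v)=s(v)+\lambda_0(E_v^+-1/\gamma)
      +(1-\lambda_0)(1/\gamma-E_v^-).
  \]
  Let $I'$ be the interval of length $(1-h/2)h$ with the same center as
  $I$, and let $X$ count the regular tasks under consideration with
  $\tilde t(v)\in I'$. They all have $t(v)\in I$. If the two families of
  exponential variables were independent, $X$ would have mean
  $\mu=(1+o(1))|I'|Q$. Indeed, the pair formed by $\tilde t(v)-s(v)$ and
  the regularity of $v$ would have the same distribution for all $v$, and
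  the nominal dates are equally spaced.

  To remove this assumption, split the tasks into groups of
  $\lfloor w^{1/3}\rfloor$ consecutive tasks, the last group being
  possibly smaller. For a group $A$, the variables $(E_v^+)_{v\in A}$
  depend only on the forward draws and on the edges inside
  $\{1,\ldots,\max A\}$. The variables $(E_v^-)_{v\in A}$ depend only on
  the backward draws and on the edges inside $\{\min A,\ldots,n\}$. The
  two vectors become independent if they are computed after deleting the
  edges inside $A$, and such an edge exists with probability at most
  $|A|^2p\le w^{-1/3}$. Their joint distribution is thus within
  $3w^{-1/3}$, in total variation, of that of $2|A|$ independent
  exponential variables.

  The contribution of $A$ to $X$ therefore differs from its contribution
  to $\mu$ by at most $\sqrt{|A|}+3|A|w^{-1/3}=O(w^{1/6})$ in expected
  absolute value. There are $O(Hw^{2/3})$ groups, so
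  $\Expect|X-\mu|=O(Hw^{5/6})$. By Markov's inequality, $X<(1-h)hQ$ with
  probability $O(Hw^{-1/6})$. A union bound over the $O(H^3)$ cells
  concludes.
\end{proof}

\section{Probabilistic Properties of Idle Times}\label{app:idle}

In this appendix, $c<1/e$. We use the identities
$e^{-\gamma_\pm}=c/\gamma_\pm$ and the estimate $k^k/k!=e^{k-O(\ln k)}$.
The smaller root governs the spread of the descendants of a task, and the
larger root governs the probability of a tightly packed path.

\begin{lemma}\label{lem:spread}
  For each $\zeta>0$ there is an integer $j=O(\ln w)$ such that, with
  probability bounded away from zero, at most
  \[
    X=cw\bigl(j+(1+\zeta)\ln w/\gamma_-\bigr)
  \]
  tasks $v$ of $D(\infty,p)$ satisfy $\dist(1,v)\le j$.
\end{lemma}

\begin{proof}
  Let $b=ke^{-\gamma_-}$ and $M=\exp((1-\gamma_-)k/(1+\zeta/2))>1$. For a
  large constant $k$, we have $M<b^k/k!$. For any constant $y$, task 1
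  has $y$ successors among the next $\lfloor w\rfloor$ tasks with
  probability bounded away from zero. Starting from them, apply
  $\lceil\ln w/\ln M\rceil$ rounds of Lemma~\ref{lem:growth}, keeping at
  most $\lfloor\delta w\rfloor$ tasks after each round. The probability
  that a round fails is at most
  $\sum_{i\ge0}\nu^{-1}e^{-\nu yM^i}+o(1)$, which is below $1/2$ for
  large $y$.

  Put $j=k\lceil\ln w/\ln M\rceil$. We have found
  $\lfloor\delta w\rfloor$ tasks with $\dist(1,v)>j$ among the first
  $cwj/\gamma_-+O(w)$ tasks. By Lemma~\ref{lem:saturation}, w.h.p.\ all
  but $O(w)$ of the later tasks have the same property. Finally,
  \[
    j/\gamma_-=j+j(1-\gamma_-)/\gamma_-
    \le j+(1+\zeta/2)\ln w/\gamma_-+O(1).\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:path}
  Let $a>1/\gamma_+$ and $\zeta\in(0,1)$. There are integers
  $\ell=O(\ln w)$ and $N\le cw(\ell-a\ln w)+w$ such that $D(N,p)$
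  contains a path of $\ell$ edges with probability at least
  $w^{1-a\gamma_+-\zeta}$.
\end{lemma}

\begin{proof}
  Let $x=a\gamma_+/(\gamma_+-1)$ and define $\mu>1$ by
  $x\ln\mu=a\gamma_+-1+\zeta/2$. We first use the edge probability
  $\mu p$. With $b=\mu ke^{-\gamma_+}$, we have
  \[
    b^k/k!=\exp\bigl(-(1-\zeta/2)k/x-O(\ln k)\bigr).
  \]
  Lemma~\ref{lem:growth} thus applies with $M=\exp(-(1-\zeta/4)k/x)<1$
  for a large constant $k$. Let $\ell$ be the least multiple of $k$ that
  is at least $x\ln w$. Apply $\ell/k$ rounds, starting from the first
  $\lfloor\delta w/\mu\rfloor$ tasks and keeping no more than this number
  after each round. The guaranteed number of tasks stays
  $\Omega(w^{\zeta/4})$, so w.h.p.\ all rounds succeed and give a path of
  $\ell$ edges. The number of tasks used is
  \[
    N\le w+cw\ell/\gamma_+\le w+cw(\ell-a\ln w).
  \]
  Now keep each edge independently with probability $1/\mu$. The result
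  is $D(N,p)$, and the path survives with probability
  $\mu^{-\ell}=\Theta(w^{1-a\gamma_+-\zeta/2})$.
\end{proof}

If a schedule has $W$ idle processor-steps before it ends, then its
makespan is $(n+W)/q$. We now bound $W$ from below.

\begin{proof}[Proof of Proposition~\ref{prop:idle}]
  Let $\zeta>0$ be small. Take $j$ and $X$ from Lemma~\ref{lem:spread},
  and $\ell$ and $N$ from Lemma~\ref{lem:path} with
  $a=(2+3\zeta)/\gamma_-$. Since $q=cw+o(w)$ and $\ell+2j=O(\ln w)$,
  \begin{equation}\label{eq:deficit}
    N+2X\le cw(\ell+2j-\zeta\ln w/\gamma_-)+w\le q(\ell+2j).
  \end{equation}

  Let $B=\lceil w\ln^2w\rceil$. Form $\lfloor n/(2B+N)\rfloor$ disjoint
  blocks, each made of three consecutive intervals $L$, $J$ and $R$ of
  sizes $B$, $N$ and $B$. If $J$ contains a path of $\ell$ edges, let $z$
  and $z'$ be the first and last tasks of the lexicographically first
  such path. The block is \emph{narrow} if this path exists, at most $X$
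  tasks $u\in L$ have $\dist(u,z)\le j$, and at most $X$ tasks $v\in R$
  have $\dist(z',v)\le j$.

  Given $D[J]$, the graphs $D[L\cup\{z\}]$ and $D[\{z'\}\cup R]$ are
  independent and unconditioned. By the two lemmas, a block is narrow
  with probability $\Omega(w^{1-(2+3\zeta)\rho-\zeta})$. Different blocks
  are independent. For small $\zeta$, the expected number $\mu$ of narrow
  blocks tends to infinity and exceeds $4nw^{-2\rho-\eta}$. W.h.p.\ there
  are at least $\mu/2$ of them.

  Call a narrow block \emph{separating} if $\dist(z',v)>j$ for every $v$
  after the block and $\dist(u,z)>j$ for every $u$ before it. At least
  $B/2$ tasks of $R$ satisfy the first inequality. The first task after
  the block that violates it has no predecessor among them, nor among the
  tasks between the block and itself. Given the edges inside a narrow
  block, it thus fails to be separating with probability at most
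  $2\sum_{i\ge B/2}(1-p)^i=o(1)$. By Markov's inequality, w.h.p.\ at
  least $\mu/4$ blocks are separating.

  Let $\sigma$ be any schedule. To a separating block, associate the
  steps from $\sigma(z)-j$ to $\sigma(z')+j$. There are at least
  $\ell+2j+1$ of them, and some tasks are executed before and after them.
  Only the tasks of $J$ and at most $2X$ others can be executed during
  these steps. By~\eqref{eq:deficit}, they contain at least $q$ idle
  processor-steps. The ranges of two separating blocks are disjoint.
  Indeed, take $v$ in the interval $R$ of the earlier block with
  $\dist(z',v)>j$. This task is executed after the first range and before
  the second. Hence $W\ge q\mu/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
  We first bound the number of available tasks by a standard count with
  integer partitions. A set $A$ is closed under predecessors with
  probability $(1-p)^i$, where $i$ counts the pairs $u<v$ with
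  $u\notin A$ and $v\in A$. For a given size, $A$ is determined by the
  partition of $i$ that lists the number of such $u$ for each $v\in A$.
  The expected number of closed sets is thus at most
  \[
    (n+1)\prod_{i\ge1}\frac1{1-e^{-pi}}
    =(n+1)\exp\Bigl(\sum_{i\ge1}\frac1{i(e^{pi}-1)}\Bigr)
    \le(n+1)e^{\pi^2w/6}.
  \]
  An antichain of size $y$ gives $2^y$ closed sets. As $3\ln2>\pi^2/6$
  and $\ln n=o(w)$, w.h.p.\ at most $3w$ tasks are ever available at the
  same time.

  Let $\zeta>0$ be small. Take $j$ and $X$ from Lemma~\ref{lem:spread},
  and $\ell$ and $N$ from Lemma~\ref{lem:path} with
  $a=(1+2\zeta)/\gamma_-$. Put $k=\ell+j+1$. As in~\eqref{eq:deficit}, we
  have $N+X+3w\le q(k-1)$. For any $n'\ge N$, apply Lemma~\ref{lem:path}
  to the first $N$ tasks of $D(n',p)$, and Lemma~\ref{lem:spread} to the
  end of the path and the tasks after $N$. With probability at least
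  \[
    \beta=\Omega(w^{1-(1+2\zeta)\rho-\zeta}),
  \]
  at most $N+X$ tasks of $D(n',p)$ have depth at most $k$. The latter
  event is increasing in the edges.

  Fix the random choices of the heuristic and a step $t\le n/(2q)$.
  Condition on its observations up to the beginning of this step,
  including the current set of available tasks. With probability at least
  $1/2$, this set has at most $3w$ tasks. The set $A$ of remaining tasks
  that are not available then has at least $n/2-3w\ge N$ elements. None
  of them has ever been available, so adding edges inside $A$ leaves the
  observations unchanged. By Harris's inequality, with conditional
  probability at least $\beta$, at most $N+X$ tasks have depth at most
  $k$ in $D[A]$. In that case, steps $t,\ldots,t+k-1$ execute at most
  $3w+N+X\le q(k-1)$ tasks. They do not complete the schedule, since
  $qk=o(n)$, and they contain at least $q$ idle processor-steps.

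  Each step belongs to at most $k=O(\ln w)$ of these ranges. Summing over
  $t$ gives
  \[
    \frac{\Expect(W)}{q}\ge
    \Bigl\lfloor\frac n{2q}\Bigr\rfloor\frac{\beta}{2k}
    \ge nw^{-\rho-\eta}
  \]
  for $\zeta$ small enough.
\end{proof}

\end{document}
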